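# A Short Regret Analysis of Semi-Parametric Sampling for Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Linear Semi-Parametric Sampling (LSPS), an algorithm of Ou et al. (2019) for bandits whose $N$ expected rewards are nearly linear in $d$ features. Their main theorem claims Bayesian regret $\tilde O(\sqrt N^{1-\alpha}d^\alpha\sqrt T)$. We derive this bound for every $\alpha\in[0,1]$ from three short lemmas, each proved from scratch. The original statement leaves the prior unspecified, and the choice matters. When the environment follows the algorithm's Gaussian model, we prove the bound for every variance ratio, including the published one. For an arbitrary prior and sub-Gaussian noise, we prove the same bound under the same hypotheses with a corrected ratio. A counterexample shows that this correction is necessary.

## 1 Introduction

An agent facing many arms cannot afford to learn each expected reward separately. A linear model shares information among arms, but is rarely exact. LSPS (Ou et al. 2019) therefore samples from a Gaussian model with a shared linear part and a separate bias for each arm. Its hyper-parameters are the noise variance $\sigma_1^2$, the bias variance $\sigma_2^2$ and the prior variance $\sigma_3^2$ of the linear parameter.

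Theorem 1 of that paper assumes sub-Gaussian noise, $d\le\sqrt N$ and a bound on the biases. It claims Bayesian regret $\tilde O(\sqrt N^{1-\alpha}d^\alpha\sqrt T)$ over $T$ steps when

$$\frac{\sigma_2^2}{\sigma_1^2}=\frac TN\Big(\frac d{\sqrt N}\Big)^\alpha. \tag{1}$$

The argument splits the sampling error into four terms, passes through six lemmas and is completed in a supplement. It also uses a regret decomposition of Russo and Van Roy (2014), which requires the algorithm to sample from the true posterior. The stated hypotheses do not guarantee this, so the theorem has two readings. We treat both.

- **Matched prior.** The environment is the algorithm's Gaussian model. We prove the bound for every ratio, including (1).
- **Arbitrary prior.** Only the stated hypotheses hold. Here we cannot prove the literal statement, because it is false: for each $\alpha>0$, ratio (1) fails however the other hyper-parameters are chosen. We prove the bound for every ratio at most $\min\{1,d/T\}$, with no added assumption on the environment.

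Two observations keep the proof short. First, the two sampling stages form one Gaussian draw, so a single standard deviation replaces the four error terms. Second, both the best reward and the selected reward can be compared with the largest posterior mean, and each comparison takes one line.

Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the algorithm. Section 5 proves the bound, Section 6 gives the counterexample, and Section 7 concludes.

## 2 Related Work

Analyses of Thompson sampling are either Bayesian or worst-case. Bayesian analyses use the fact that the sample and the truth have the same conditional law (Russo and Van Roy 2014). We combine this fact with the second moment of a Gaussian maximum, much as Takeno et al. (2024) do. The closest later work on this model is that of Zhu and Kveton (2022). They rewrite it as a linear bandit in dimension $d+N$ and obtain Bayesian regret $\tilde O(\sqrt{(d+N)T})$ for a related algorithm. We use the same representation, but bound the determinant so that the $N$ extra coordinates cost little.

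Worst-case analyses must convert a constant probability of optimism into a regret bound. This has been done with saturated arms (Agrawal and Goyal 2013), convexity (Abeille and Lazaric 2017), Markov's inequality and an independent second sample (Russo 2019), and the Gaussian Poincaré inequality (Perneczky, Abeille, and Janz 2026). Kitamura, Liu, and Szepesvári (2026) avoid the step by changing the algorithm. Our Lemma 2 is a variant of Russo's argument that needs no second sample.

The Gaussian mixture in Lemma 1 and the determinant potential in Lemma 3 are standard (Abbasi-Yadkori, Pál, and Szepesvári 2011). The cost $\epsilon\sqrt d\,T$ of a bias of size $\epsilon$ appears in Lattimore, Szepesvári, and Weisz (2020). Enlarging the confidence radius by $\epsilon\sqrt T$ follows Zanette et al. (2020). We reprove what we need from these works.

## 3 Problem Formulation

There are $N\ge2$ arms with known features $\mathbf x_i\in\mathbb R^d$, where $\|\mathbf x_i\|\le1$. Their expected rewards are

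$$r_i=\theta^{*\top}\mathbf x_i+\epsilon_i,\qquad \epsilon_{\max}=\max_i|\epsilon_i|.$$

Ou et al. take $\theta^*$ to be a least absolute deviation fit. Our proofs allow any choice.

At step $t$ the agent selects arm $i_t$ and observes $\tilde r_t=r_{i_t}+\eta_t$. Let $\mathcal F_{t-1}$ be the history before step $t$. The noise is $R$-sub-Gaussian, with $R>0$, in the usual sense:

$$\mathbb E\big(e^{a\eta_t}\mid \theta^*,\mathbf r,\mathcal F_{t-1},i_t\big)\le e^{a^2R^2/2}\qquad(a\in\mathbb R).$$

(Ou et al. display only $a\ge0$, but their Lemma 2 uses both signs.) Given a prior on $(\theta^*,\mathbf r)$, define

$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\big(\max_i r_i-r_{i_t}\big).$$

We write $n_{i,t}$ and $\bar r_{i,t}$ for the number and average of the rewards of arm $i$ before step $t$, with an empty average equal to zero. Also, $\|v\|_M^2=v^\top Mv$, and $\Phi$ is the standard normal distribution function.

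## 4 Semi-Parametric Sampling

LSPS is built on the model

$$\theta\sim\mathcal N(0,\sigma_3^2I),\qquad \gamma_i\mid\theta\sim\mathcal N(\theta^\top\mathbf x_i,\sigma_2^2),\qquad \tilde r_t\mid\gamma_{i_t}\sim\mathcal N(\gamma_{i_t},\sigma_1^2), \tag{2}$$

with conditionally independent draws and positive variances. Put $\lambda=\sigma_2^2/\sigma_1^2$, $w_{i,t}=1/(1+\lambda n_{i,t})$ and

$$A_t=\frac{I}{\sigma_3^2}+\sum_i\frac{n_{i,t}w_{i,t}}{\sigma_1^2}\mathbf x_i\mathbf x_i^\top,\qquad b_t=\sum_i\frac{n_{i,t}w_{i,t}\bar r_{i,t}}{\sigma_1^2}\mathbf x_i .$$

At step $t$, LSPS draws $\theta_t\sim\mathcal N(A_t^{-1}b_t,A_t^{-1})$. It then draws independently

$$\gamma_{i,t}\sim\mathcal N\big((1-w_{i,t})\bar r_{i,t}+w_{i,t}\theta_t^\top\mathbf x_i,\ \sigma_2^2w_{i,t}\big)$$

and selects $i_t=\arg\max_i\gamma_{i,t}$. In model (2), these two laws are the posterior of $\theta$ and the posterior of $\gamma$ given $\theta$. Together they give one draw from the joint posterior.

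### 4.1 One-Stage Form

Let $e_i$ be the $i$-th unit vector of $\mathbb R^N$, and set

$$\phi_i=(\mathbf x_i,e_i),\qquad D=\operatorname{diag}(\sigma_3^{-2}I_d,\ \sigma_2^{-2}I_N).$$

Model (2) says that $\gamma_i=\phi_i^\top u$ with $u\sim\mathcal N(0,D^{-1})$. This is Bayesian linear regression, with posterior $\mathcal N(\hat u_t,P_t^{-1})$ given by

$$P_t=D+\sigma_1^{-2}\sum_{l<t}\phi_{i_l}\phi_{i_l}^\top,\qquad P_t\hat u_t=\sigma_1^{-2}\sum_{l<t}\tilde r_l\phi_{i_l}.$$

Hence, whatever environment produced the data,

$$\gamma_{i,t}\mid\mathcal F_{t-1}\sim\mathcal N(m_{i,t},s_{i,t}^2),\qquad m_{i,t}=\phi_i^\top\hat u_t,\quad s_{i,t}=\|\phi_i\|_{P_t^{-1}}. \tag{3}$$

By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. So, when $\sigma_1=\sigma_3$ and $t\le T+1$,

$$\frac{\det P_t}{\det D}\le(1+T)^d\prod_i(1+\lambda n_{i,t})\le(1+T)^de^{\lambda T}. \tag{4}$$

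## 5 Regret Analysis

For $\alpha\in[0,1]$, write

$$B=\sqrt N^{1-\alpha}d^\alpha\sqrt T,\qquad \epsilon=\sqrt{\frac N{dT}\Big(\frac d{\sqrt N}\Big)^{2\alpha}},\qquad L=\ln(3NT).$$

Here $B$ is the regret rate of the original theorem and $\epsilon$ is the bias it allows.

**Theorem 1.** *Let $d\le\sqrt N$ and $\alpha\in[0,1]$, and let the noise be $R$-sub-Gaussian. Then LSPS satisfies*

$$\mathrm{BayesRegret}(T)\le76(1+R)L^{3/2}B=\tilde O\big(\sqrt N^{1-\alpha}d^\alpha\sqrt T\big)$$

*in each of the following cases.*

**(a) Arbitrary prior.** *Almost surely $\|\theta^*\|\le1$ and $\epsilon_{\max}\le\epsilon$, and LSPS uses*

$$\sigma_1=\sigma_3=1+\epsilon\sqrt T+2R\sqrt{dL},\qquad \lambda\le\min\{1,d/T\}.$$

**(b) Matched prior.** *The environment follows (2) with $r_i=\gamma_i$, and $\sigma_3\le1$ and $\mathbb E\epsilon_{\max}^2\le\epsilon^2$. The ratio $\lambda$ is unrestricted, and in particular may be (1).*

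Gaussian variables are unbounded, so (b) reads the size assumptions in mean square. The condition $\sigma_3\le1$ follows from $\mathbb E\|\theta\|^2\le1$. Case (a) includes point-mass priors, so it also bounds the expected regret of every fixed instance.

The proof has two steps. We first show that, in case (a), each posterior mean is accurate to one standard deviation plus $\epsilon$. We then bound the regret by the standard deviations of the selected arms and sum them. The parameter $\alpha$ enters only through

$$d\sqrt T\le B,\qquad \epsilon\sqrt d\,T=B. \tag{5}$$

Throughout, $\sigma=\max\{\sigma_1,\sigma_2,\sigma_3\}$. In case (a), $\sigma=\sigma_1=\sigma_3$, and we condition on $(\theta^*,\mathbf r)$.

### 5.1 High Probability Bound of the Posterior Mean

Lemma 1 controls all arms at once.

**Lemma 1.** *In case (a), for each $t\le T$, with probability at least $1-1/T$,*

$$|m_{i,t}-r_i|\le s_{i,t}+\epsilon\quad\text{for all }i. \tag{6}$$

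*Proof.* Let $u^*=(\theta^*,0)$, so that $r_i=\phi_i^\top u^*+\epsilon_i$. By Cauchy–Schwarz, it suffices to show $\|\hat u_t-u^*\|_{P_t}\le1$. We have

$$\sigma P_t(\hat u_t-u^*)=-\sigma Du^*+h+Rv,\qquad h=\frac1\sigma\sum_{l<t}\epsilon_{i_l}\phi_{i_l},\quad v=\frac1{\sigma R}\sum_{l<t}\eta_l\phi_{i_l}.$$

Since $P_t\succeq D$, we have $\|\sigma Du^*\|_{P_t^{-1}}\le\|\theta^*\|\le1$. For every $z$, Cauchy–Schwarz gives $|z^\top h|\le\epsilon\sqrt T\|z\|_{P_t}$, so $\|h\|_{P_t^{-1}}\le\epsilon\sqrt T$.

For fixed $z$, applying the sub-Gaussian inequality one step at a time gives

$$\mathbb E\exp\big(z^\top v-\tfrac12z^\top(P_t-D)z\big)\le1.$$

Integrating over $z\sim\mathcal N(0,D^{-1})$ and completing the square yields

$$\mathbb E\Big[\sqrt{\det D/\det P_t}\ \exp\big(\tfrac12\|v\|_{P_t^{-1}}^2\big)\Big]\le1.$$

By Markov's inequality and (4), with probability at least $1-1/T$,

$$\|v\|_{P_t^{-1}}^2\le dL+\lambda T+2\ln T\le4dL.$$

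On this event, $\sigma\|\hat u_t-u^*\|_{P_t}\le1+\epsilon\sqrt T+2R\sqrt{dL}=\sigma$. ∎

### 5.2 Bayesian Regret Bound

Define

$$W_t=\max\Big\{1,\ \max_i\frac{|\gamma_{i,t}-m_{i,t}|}{s_{i,t}}\Big\},\qquad g_t=W_t\,s_{i_t,t}.$$

Thus $\gamma_{i_t,t}\le m_{i_t,t}+g_t$ and $s_{i_t,t}\le g_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Lemma 2 bounds the regret of one step in terms of $g_t$.

**Lemma 2.** *For fixed $\mathbf r$ and any history satisfying (6),*

$$\max_ir_i-\mathbb E_tr_{i_t}\le2\epsilon+9\,\mathbb E_tg_t.$$

*Proof.* Let $i^*$ be an optimal arm and let $M=\max_im_{i,t}$. With conditional probability $\Phi(-1)>1/7$, we have $\gamma_{i^*,t}\ge m_{i^*,t}+s_{i^*,t}$. In that event,

$$r_{i^*}-\epsilon\le\gamma_{i^*,t}\le\gamma_{i_t,t}\le M+g_t.$$

Since $g_t\ge0$, it follows that $r_{i^*}\le M+\epsilon+7\,\mathbb E_tg_t$. On the other hand,

$$M=\max_i\mathbb E_t\gamma_{i,t}\le\mathbb E_t\gamma_{i_t,t}\le\mathbb E_t(m_{i_t,t}+g_t)\le\mathbb E_tr_{i_t}+\epsilon+2\,\mathbb E_tg_t.$$

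Combining the two bounds proves the lemma. ∎

Lemma 3 sums $g_t$ over the horizon.

**Lemma 3.** *In any environment and for any hyper-parameters,*

$$G:=\mathbb E\sum_{t=1}^Tg_t\le\sqrt{8TL(\sigma^2dL+\sigma_2^2T)}.$$

*Proof.* A standard normal $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. By (3), $\mathbb Ee^{W_t^2/4}\le e^{1/4}+\sqrt2N\le3N$, so Jensen's inequality gives $\mathbb EW_t^2\le4L$. By Cauchy–Schwarz, it remains to show that $\sum_ts_{i_t,t}^2\le2(\sigma^2dL+\sigma_2^2T)$ for every fixed sequence of arms.

For such a sequence, raising $\sigma_1$ and $\sigma_3$ to $\sigma$ can only decrease $P_t$ and increase $s_{i,t}$. We may therefore assume $\sigma_1=\sigma_3=\sigma$. Put $q_t=s_{i_t,t}^2/\sigma^2$. Then $q_t\le2$ because $P_t\succeq D$, and $\det P_{t+1}=(1+q_t)\det P_t$. Since $q\le2\ln(1+q)$ on $[0,2]$, inequality (4) gives

$$\sum_ts_{i_t,t}^2\le2\sigma^2\ln\frac{\det P_{T+1}}{\det D}\le2(\sigma^2dL+\sigma_2^2T).\qquad∎$$

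*Proof of Theorem 1.* **(a)** Here $\sigma_2^2T\le\sigma^2d$, so Lemma 3 and (5) give

$$G\le4L\sigma\sqrt{dT}\le8L(1+R\sqrt L)B.$$

A step at which (6) fails costs at most $2+2\epsilon$. Lemmas 1 and 2 therefore give

$$\mathrm{BayesRegret}(T)\le2+2\epsilon T+9G\le76(1+R)L^{3/2}B.$$

**(b)** Given $\mathcal F_{t-1}$, the vectors $\mathbf r$ and $(\gamma_{i,t})_i$ are independent and have the same law. Hence

$$\mathbb E_t\big(\max_ir_i-r_{i_t}\big)=\mathbb E_t(\gamma_{i_t,t}-m_{i_t,t})\le\mathbb E_tg_t,$$

and the regret is at most $G$.

The noise assumption gives $\sigma_1\le R$. The squared distance from $\mathbf r$ to the subspace of linear reward vectors is at most $N\epsilon_{\max}^2$, and its mean is at least $(N-d)\sigma_2^2\ge N\sigma_2^2/2$. Thus $\sigma_2^2\le2\epsilon^2$. Lemma 3 and (5) now give

$$G^2\le8L^2\big((1+R^2+2\epsilon^2)dT+2\epsilon^2T^2\big)\le8(5+R^2)L^2B^2.\qquad∎$$

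## 6 Counterexample

This section shows why ratio (1) cannot be used in case (a). It plays no part in the proof of Theorem 1.

### 6.1 Settings

Fix $\beta\in(0,1)$, and let $d=1$, $N=T$ and $T^{-\beta}\le\lambda\le1$. Put

$$\tau=(8\ln T)^{-1/2},\qquad\Delta=\tau\sqrt\lambda/2.$$

Arm 1 has feature $1$ and independent $\mathcal N(\Delta,1)$ rewards. Every other arm has feature $0$ and always pays $0$. The prior is the point mass on this instance. Then $\theta^*=\Delta$, $\epsilon_{\max}=0$ and $R=1$, so the original hypotheses hold for every $\alpha$.

Draw the rewards of arm 1 in advance, and let $S_n$ be the sum of the first $n$. Given the history, the samples $\gamma_{i,t}$ are independent. For $i\ge2$ they are centered Gaussians, with variance $\sigma_2^2$ if arm $i$ has not been selected. After $n$ selections of arm 1,

$$\gamma_{1,t}\sim\mathcal N\Big(\frac{S_n}{n+k},\frac{\sigma_1^2}{n+k}\Big),\qquad k=\frac{\sigma_1^2}{\sigma_2^2+\sigma_3^2}\le\frac1\lambda. \tag{7}$$

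### 6.2 Results

**Theorem 2.** *There is $T_0(\beta)$ such that, for all $T\ge T_0(\beta)$ and all hyper-parameters with $\sigma_2^2/\sigma_1^2=\lambda$, LSPS on this instance has*

$$\mathrm{BayesRegret}(T)\ge\frac{\Delta T}{60}\ge\frac T{340}\sqrt{\frac\lambda{\ln T}}.$$

For $\alpha\in(0,1]$, ratio (1) equals $T^{-\alpha/2}$. The regret is then $\Omega(T^{1-\alpha/4}/\sqrt{\ln T})$, whereas the claimed bound is $\tilde O(T^{1-\alpha/2})$. Since $N=T$, replacing $T/N$ by $N/T$ in (1) does not help.

*Proof.* We show that arms other than arm 1 are selected at least $T/60$ times in expectation. All $o(1)$ terms are uniform in the hyper-parameters.

*Case $\sigma_1\le\tau$: too little exploration.* Let $n=\lceil1/\lambda\rceil$. Then $k\le n\le2T^\beta$ and $\Delta\sqrt n\le1$. The event $S_n\le-\sqrt n$ therefore has probability at least $\Phi(-2)>1/50$.

Consider a history with $n_{1,t}=n$ and $S_n\le-\sqrt n$. Arm 1 can be selected only if its sample is nonnegative or all other samples are negative. By (7), this has conditional probability at most

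$$\Phi\big(-1/(\sqrt2\,\tau)\big)+2^{1-T}\le T^{-2}+2^{1-T}.$$

A union bound over $t$ shows that, with probability at least $1/50-o(1)$, arm 1 is selected at most $n=o(T)$ times. This gives the claim.

*Case $\sigma_1>\tau$: too much exploration.* Now $\sigma_2>2\Delta$. Let $E_t$ be the event that $n_{1,t}\ge T/4$ and $\bar r_{1,t}\le2\Delta$. On $E_t$, some arm $j\ge2$ has not yet been selected, because $N=T$. Given such a history, the independent events $\gamma_{1,t}\le2\Delta$ and $\gamma_{j,t}>2\Delta$ have probabilities at least $1/2$ and $1/7$. Hence

$$\Pr(i_t\ne1)\ge\Pr(E_t)/14.$$

Let $F$ be the event that arm 1 is selected at least $T/4$ times in the first $\lfloor T/2\rfloor$ steps. If $\Pr(F)\le1/2$, the other arms are selected at least $T/8-1$ times in expectation, which suffices. Otherwise, note that

$$\Pr\big(S_n>2\Delta n\text{ for some }n\in[T/4,T]\big)\le Te^{-\Delta^2T/8}=o(1).$$

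Thus $\Pr(E_t)\ge1/2-o(1)$ for every $t>T/2$. Summing over these steps gives at least $(1/56-o(1))T$ selections of the other arms in expectation. ∎

## 7 Conclusion

The regret bound for LSPS follows from one confidence estimate, a comparison with the largest posterior mean, and one determinant bound. The published variance ratio is valid when the environment matches the algorithm's model. For arbitrary priors it must be changed, and $\min\{1,d/T\}$ recovers the claimed rate for every $\alpha$. At $d=\alpha=1$, Theorem 2 rules out every ratio $T^{-\beta}$ with $0<\beta<1$. We have not determined the largest admissible ratio for general $d$ and $\alpha$.
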